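\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite,amsthm}

\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\allowdisplaybreaks

\begin{document}
\title{Loss of Degrees of Freedom in Gaussian Interference Channels with State Information Known to All Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian interference channels with an additive Gaussian state whose power is proportional to the input power. Every transmitter knows the state non-causally, and no receiver knows it. We prove that for certain rank-deficient channel matrices such a state reduces the degrees of freedom (DoF), whatever code is used. In a one-parameter family of three-user single-antenna channels with one scalar state, the sum DoF drop strictly when the parameter is a rational number other than $0$ and $1$, and the DoF region is unchanged otherwise. Three is the smallest number of single-antenna users for which a loss is possible. In a family of cellular networks with single-antenna users, many-antenna base stations, and an independent state on each receive antenna, the fraction of the sum DoF that survives is arbitrarily small.
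\end{abstract}

\section{Introduction}\label{sec_intro}
In an interference channel (IC), several transmitter--receiver pairs share a medium, and each receiver wants only the message of its own transmitter. For two users, the scheme of Han and Kobayashi~\cite{hk} comes within one bit of the Gaussian capacity region~\cite{etw}. For more users, much of what is known concerns the degrees of freedom (DoF), that is, the growth of capacity relative to $\frac12\log P$ as the power $P$ increases. Interference alignment gives $K/2$ DoF to $K$ users for almost all gains~\cite{cj,motahari}. Etkin and Ordentlich~\cite{eo} found that the DoF are sensitive to whether the gains are rational. Wu, Shamai and Verd\'u~\cite{wsv} and Stotz and B\"olcskei~\cite{sb} later related them to entropies of sums of independent random variables.

A separate line of work concerns channels whose state is known non-causally to the transmitter. Gel'fand and Pinsker~\cite{gp} found the point-to-point capacity, and Costa~\cite{costa} showed that an additive Gaussian state costs nothing. The same holds for Gaussian multiple access and broadcast channels when all transmitters know the state~\cite{kim}. Motivated by neighboring cells that suffer from a common known interferer, Zhang, Jiang and Cui~\cite{zjc1,zjc2} posed the problem for the two-user IC and derived inner bounds. Lattice schemes were studied in~\cite{gb}. Duan, Liang and Shamai~\cite{dls} and Sun et al.~\cite{sdls} asked when the state can be fully canceled, and gave sufficient conditions in the very strong, strong and weak regimes. The general question behind these papers is whether Costa's result extends, at least approximately, to interference networks.

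Large losses are known in other models. They occur when one message must reach several receivers with different states~\cite{khisti}, when different transmitters know different states~\cite{philosof}, and when the gain of the state is uncertain~\cite{kao}. The IC has none of these features. Moreover, a scheme that aligns interference in subspaces and removes it by zero forcing creates point-to-point links, to which Costa's result applies. One may therefore expect that a state known to all transmitters never costs DoF in an IC. To our knowledge this has not been decided.

In this paper we show that the expectation is false, and that it can fail by an arbitrarily large factor. Our first result treats a family of three-user single-antenna channels with a parameter $\lambda$ and a single scalar state. The state costs DoF exactly when $\lambda$ is rational and different from $0$ and $1$. One member of the family, up to scaling, is
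\begin{equation}\label{eq_example}
\begin{aligned}
Y_1&=X_1+X_2+S+Z_1,\\
Y_2&=2X_1+2X_2+S+Z_2,\\
Y_3&=X_1-X_2+X_3+S+Z_3,
\end{aligned}
\end{equation}
which is a three-user instance of the common-state model of~\cite{zjc2}. Our second result gives cellular networks in which the ratio of the sum DoF with and without states is arbitrarily small. These networks have many users, many receive antennas, and an independent state on each receive antenna. All the channel matrices are rank deficient, which is necessary for a loss (Remark~\ref{rem_rank}).

Without states, these channels gain from alignment in sets that are not subspaces. Our converses show that an unknown offset at the receivers destroys this gain, even though the codebooks may depend on the offset in any way. They start, like the converse in~\cite{khisti}, from the observation that states keep the joint entropy of the outputs large. The new step is to deduce from this that the outputs are nearly invariant under certain shifts, and then to apply sumset inequalities for entropy. The other tools are borrowed and are credited where they appear.

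Section~\ref{sec_model} gives the model and the entropy inequalities that we need. Section~\ref{sec_main} states and proves the two theorems, and Section~\ref{sec_concl} concludes.

\section{Channel Model}\label{sec_model}
\subsection{Notations}
We write $[t]=\{1,\dots,t\}$ and take logarithms to base $2$. The floor $\lfloor\cdot\rfloor$ acts on each coordinate of a vector. Integer-valued versions of signals are written in lower case.

\subsection{Gaussian Case}
There are $K$ single-antenna transmitters with real inputs $X=(X_1,\dots,X_K)$. Receiver $k$, which may have several antennas, observes
\[
Y_k=\mathsf H_kX+\mathsf G_kS+Z_k .
\]
The real matrices $\mathsf H_k$ and $\mathsf G_k$ are fixed and known to all. The state $S\sim\mathcal N(0,PI)$ and the noise $Z_k\sim\mathcal N(0,I)$ are independent of each other and i.i.d.\ over time. The messages $W_1,\dots,W_K$ are uniform, and are independent of each other and of the state and noise. Encoder $k$ sends a function $X_k^n$ of $(W_k,S^n)$ with $\EE\|X_k^n\|^2\le nP$. Decoder $k$ estimates $W_k$ from $Y_k^n$ alone. The \emph{clean} channel is the same channel with $S$ removed.

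\begin{Definition}
A rate tuple is achievable at power $P$ if codes of these rates exist with average error probability tending to zero as $n\to\infty$. The DoF region $\cD$ is the set of limits of $(R_1,\dots,R_K)/(\frac12\log P)$ over sequences of achievable tuples with $P\to\infty$. The sum DoF are $D=\max_{d\in\cD}\sum_kd_k$. For the clean channel we write $\cD_0$ and $D_0$.
\end{Definition}

The regions are bounded, and they are closed by a diagonal argument, so the maxima exist. For achievability we use the standard fact that any encoders with independent inputs $w_k$, used repeatedly inside an outer random code, achieve the rates $I(w_k;Y_k)$~\cite{egk}.

\subsection{Entropy Inequalities}\label{sec_tools}
In each converse we fix $d\in\cD$ and a sequence of codes with $P\to\infty$, vanishing error probability, and $R_k/(\frac12\log P)\to d_k$. The block length $n$ may depend on $P$. In the converses and in this subsection we drop the superscript $n$ and \emph{divide all entropies and mutual informations by $\frac n2\log P$}. The symbol $o(1)$ refers to this sequence, with all other parameters fixed. We use three standard facts.

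\begin{itemize}
\item[(F1)] If $A\in\ZZ^n$ and $\EE\|A\|^2=O(nP)$, then $H(A)\le1+o(1)$. This is the Gaussian maximum entropy bound. It applies to any fixed integer combination of copies of the quantized inputs and states.
\item[(F2)] If $S$ is a scalar state sequence and $c\ne0$, then $H(\lfloor cS\rfloor)\ge1-o(1)$. Indeed, $H(\lfloor cS\rfloor)$ is at least the differential entropy $h(cS)$.
\item[(F3)] Let $y$ be an integer vector determined by the messages and the state, with $\EE\|cY_k-y\|^2=O(n)$ for some $c\neq0$. Then $H(W_k|y)=o(1)$. This follows from Fano's inequality and $I(W_k;Y_k|y)\le h(cY_k-y)-h(cZ_k)=o(1)$.
\end{itemize}

The next two lemmas are known for independent variables. Lemma~\ref{lem_basic} gives the Ruzsa triangle inequality~\cite{ruzsa,tao} and the Kaimanovich--Vershik inequality~\cite{kv}. Lemma~\ref{lem_dilate} is a bound on sums of dilates of the kind found in~\cite{wsv,ggmt}. We include proofs because our variables are only nearly independent. Both lemmas also hold with all entropies conditioned on a further variable.

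\begin{Lemma}\label{lem_basic}
For arbitrarily dependent $A,B,C\in\ZZ^n$ of finite entropy,
\begin{align}
H(A+B)&\le H(A+C)+H(B-C)-H(C|A,B),\label{eq_R}\\
H(A+B+C)&\le H(A+B)+H(A+C)-H(A|B,C)+I(B;C).\label{eq_KV}
\end{align}
\end{Lemma}
\begin{proof}
For \eqref{eq_R}, note that
\[
H(A+C,B-C)=H(A+B)+H(A+C|A+B)\ge H(A+B)+H(C|A,B).
\]
For \eqref{eq_KV}, note that
\begin{align*}
H(A+B+C)-H(A+C|B)&=I(B;A+B+C)\le I(B;A+B,C)\\
&=I(B;C)+H(A+B|C)-H(A|B,C).\qedhere
\end{align*}
\end{proof}

Call variables \emph{nearly independent} if the sum of their entropies exceeds their joint entropy by $o(1)$.

\begin{Lemma}\label{lem_dilate}
Let $B,A_1,A_2,A_3\in\ZZ^n$ be nearly independent, with a joint law that is invariant under permutations of the $A_i$. Put $\sigma=H(A_1+A_2)-H(A_1)$. For nonzero integers $p,q$,
\[
H(pA_1+qB)\le H(A_1+B)+4(|p|+|q|)\sigma+o(1).
\]
\end{Lemma}
\begin{proof}
Write $\alpha=H(A_1)$ and omit $o(1)$ terms. Then $\sigma\ge0$. By \eqref{eq_R} with $C=A_3$, we have $H(A_1-A_2)\le\alpha+2\sigma$. By \eqref{eq_KV}, it follows that $H(A_1\pm A_2-A_3)\le\alpha+4\sigma$. For any integer $k$, \eqref{eq_R} now gives
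\[
H(A_1+(k\pm1)A_2)\le H(A_1\pm A_2-A_3)+H(kA_2+A_3)-\alpha\le H(A_1+kA_2)+4\sigma .
\]
Hence $H(A_1+kA_2)\le\alpha+4|k|\sigma$. Two more uses of \eqref{eq_R} finish the proof:
\begin{align*}
H(pA_1-qA_2)&\le H(pA_1+A_3)+H(qA_2+A_3)-\alpha\le\alpha+4(|p|+|q|)\sigma,\\
H(pA_1+qB)&\le H(pA_1-qA_2)+H(qB+qA_2)-\alpha .\qedhere
\end{align*}
\end{proof}

The third lemma says that if a signal hides a state-dependent shift, then it also hides every rational multiple of that shift.

\begin{Lemma}\label{lem_hide}
Let $\Omega$ be a discrete random variable. Let $B,z\in\ZZ^n$ have second moments $O(nP)$, where $z=\phi(S,\Omega)$ for some function $\phi$. Suppose that
\[
I(S;B|\Omega)=o(1)\quad\text{and}\quad I(S;B+z|\Omega)=o(1).
\]
Then $I(S;pB+qz|\Omega)=o(1)$ for all nonzero integers $p,q$.
\end{Lemma}
\begin{proof}
All information quantities in this proof are conditioned on $\Omega$. Let $S_0=S,S_1,S_2,\dots$ be conditionally i.i.d.\ given $(B,\Omega)$, and put $z_k=\phi(S_k,\Omega)$. For a fixed finite set $J$ and $k\notin J$,
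\begin{equation}\label{eq_nearind}
I(S_k,B;S_J)=I(B;S_J)\le|J|\,I(B;S)=o(1).
\end{equation}
In particular, any fixed number of the $z_k$ are nearly independent.

Fix $L\ge1$. Let $A_1,A_2,A_3$ be the sums of the first three blocks of $L$ terms in $z_1,z_2,\dots$, and let $T=B+A_1$. For $k\in[L]$ and $J=[L]\setminus\{k\}$,
\[
I(S_k;T|S_1,\dots,S_{k-1})\le I(S_k;B+z_k,S_J)\le I(S_k;B+z_k)+I(S_k,B;S_J)=o(1).
\]
Also $I(S_0;T|S_1,\dots,S_L)\le I(S_0;B,S_1,\dots,S_L)=I(S_0;B)=o(1)$. The chain rule therefore gives $I(S_0,\dots,S_L;T)=o(1)$. Since $pB+qz_0=pT+(qz_0-pA_1)$,
\[
I(S;pB+qz)\le I(S_0;qz_0-pA_1)+o(1)=H(qz_0-pA_1)-H(A_1)+o(1),
\]
where the last step uses \eqref{eq_nearind}.

Let $\eta(L)=H(z_1+\dots+z_L)$. Near independence gives $H(A_1+z_0)=\eta(L+1)\le\eta(2L)+o(1)$. By Lemma~\ref{lem_dilate},
\[
I(S;pB+qz)\le(1+4|p|+4|q|)\,[\eta(2L)-\eta(L)]+o(1).
\]
Average this over $L=1,2,4,\dots,2^{R-1}$. The brackets telescope, and $\eta(2^R)\le1+o(1)$ by (F1). The left side is thus at most $(1+4|p|+4|q|)/R+o(1)$ for every $R$.
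\end{proof}

\section{Degrees of Freedom of Interference Channels with State Information}\label{sec_main}
We first treat three users and a scalar state, and then turn to large networks.

\subsection{Three Users and One State}
For real $\lambda,g_1,g_2,g_3$ with $g_1\ne g_2$, consider
\begin{equation}\label{eq_three}
\begin{aligned}
Y_1&=X_1+X_2+g_1S+Z_1,\\
Y_2&=X_1+X_2+g_2S+Z_2,\\
Y_3&=X_1+\lambda X_2+X_3+g_3S+Z_3 .
\end{aligned}
\end{equation}
The noise variances play no role in the proof, so \eqref{eq_example} is the case $\lambda=-1$, $g=(1,\frac12,1)$. For rational $\lambda=p/q$ with $q>0$, define
\[
\kappa=\inf\frac{H(qU+pV)}{H(U+V)}.
\]
The infimum is over independent, finitely supported integer vectors $U,V$ of any common dimension with $H(U+V)>0$.

\begin{Theorem}\label{thm_three}
For the channel \eqref{eq_three} with $g_1\neq g_2$, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda$ is rational and $\lambda\notin\{0,1\}$, then $\kappa<1$ and
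\[
D<D_0=2-\kappa .
\]
Moreover, $\cD_0$ contains a point with $d_1+d_2=1$ and $d_3=1-\kappa>0$, whereas every point of $\cD$ with $d_1+d_2=1$ has $d_3=0$.
\item[(b)] If $\lambda$ is irrational or $\lambda\in\{0,1\}$, then $\cD=\cD_0$.
\end{enumerate}
\end{Theorem}

The idea behind (a) is easiest to see for $\lambda=-1$. If $d_1+d_2=1$, each decoding region of receiver~1 is essentially a translate of codebook~2, and each decoding region of receiver~2 is essentially a translate of codebook~1. For fixed messages, $Y_2-Y_1$ ranges over all values of the state. The differences between the two codebooks must therefore fill the signal space, which leaves no room for user~3.

The formula for $D_0$ is a variant of one in~\cite{wsv} for a triangular three-user channel. We prove it for completeness.

\begin{proof}
Let $\lambda=p/q\notin\{0,1\}$ until the last two steps.

\emph{The value of $\kappa$:} If $\lambda\ne-1$, take $U$ uniform on $\{0,p\}$ and $V$ uniform on $\{0,q\}$. Then $H(qU+pV)=3/2$ bits and $H(U+V)=2$ bits. If $\lambda=-1$, take $U$ and $-V$ uniform on $\{0,1,3\}$. Then $H(U-V)=2\log3-\frac23<\frac53\log3=H(U+V)$. In both cases $\kappa<1$.

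\emph{Achievability without the state:} Fix $U,V$ as in the definition of $\kappa$, and fix $\epsilon\in(0,1)$. Let $\tau=\log P$, and let $\rho$ be a prime between $\sqrt P/(4q\tau)$ and $\sqrt P/(2q\tau)$. Let $U^\nu,V^\nu$ consist of $\nu=\lfloor(1-\epsilon)\log\rho/H(U+V)\rfloor$ independent copies.

Choose a uniformly random linear form $\ell$ modulo $\rho$, with values in $\{0,\dots,\rho-1\}$. For large $P$, two distinct values of $U^\nu+V^\nu$ have the same image with probability $1/\rho$. There are only $\rho^{1-\epsilon+o(1)}$ typical values. So for some fixed $\ell$, the sum can be recovered from its image with vanishing error probability, and
\[
H(\ell(U^\nu+V^\nu))\ge(1-\epsilon-o(1))\log\rho .
\]
Use the input distributions
\[
X_1=q\tau\,\ell(U^\nu),\qquad X_2=q\tau\,\ell(V^\nu),\qquad X_3=\tau u,
\]
where $u$ is uniform on $\{0,\dots,\rho-1\}$. Rounding removes the noise with probability tending to one. After reduction modulo $\rho$, receivers 1 and 2 obtain $\ell(U^\nu+V^\nu)$, and receiver 3 obtains $u+\ell(qU^\nu+pV^\nu)$.

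Receivers 1 and 2 both decode the first two messages, at sum rate $I(X_1,X_2;Y_1)\ge(1-\epsilon-o(1))\log\rho$. User 3 achieves $(1-o(1))\log\rho-\nu H(qU+pV)$. Optimizing over $U,V$ and letting $\epsilon\to0$ gives a point of $\cD_0$ with $d_1+d_2\ge1$ and $d_3\ge1-\kappa$.

\emph{A common outer bound:} Take any $d\in\cD$ and define
\[
x_1=\lfloor X_1+g_1S\rfloor,\quad x_2=\lfloor X_2\rfloor,\quad x_3=\lfloor X_3+(g_3-g_1)S\rfloor,\quad s=\lfloor(g_2-g_1)S\rfloor .
\]
Each $x_k$ is a function of $(W_k,S)$. By (F3), $H(W_k|y_k)=o(1)$, where
\[
y_1=x_1+x_2,\qquad y_2=x_1+x_2+s,\qquad y_3=qx_1+px_2+qx_3 .
\]
Given $S$, the sum $x_1+x_2$ determines both $y_1$ and $y_2$. Hence
\begin{align}
d_1+d_2&\le H(x_1+x_2|S)+o(1)\le1+o(1),\label{eq_d12}\\
d_3&\le I(W_3;y_3|S)+o(1)\le1-H(qx_1+px_2|S)+o(1).\label{eq_d3}
\end{align}
For each value of $S$, the vectors $x_1$ and $x_2$ are independent and finitely supported. So $H(qx_1+px_2|S)\ge\kappa H(x_1+x_2|S)$, and
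\begin{equation}\label{eq_outer}
d_1+d_2\le1,\qquad d_3\le1-\kappa(d_1+d_2).
\end{equation}
The same argument with $S$ removed applies to $\cD_0$. Thus $D_0=2-\kappa$. Since $\kappa<1$, a point satisfying \eqref{eq_outer} has sum $2-\kappa$ only if $d_1+d_2=1$ and $d_3=1-\kappa$. As $\cD$ is compact, part (a) follows once we show that $d\in\cD$ and $d_1+d_2=1$ imply $d_3=0$.

\emph{Converse with the state:} Suppose that $d_1+d_2=1$. By (F1) and (F3),
\[
H(y_1|W_1)\le1-d_1+o(1)=d_2+o(1).
\]
On the other hand,
\[
H(y_1|W_1,S)=H(x_2|S)\ge I(W_2;y_2|W_1,S)=d_2-o(1).
\]
The same bounds hold with the two users exchanged. By (F2), we also have $H(y_1,y_2|W_1,W_2)\ge H(s)\ge1-o(1)$. Therefore
\begin{equation}\label{eq_tight}
I(S;y_1|W_1)=o(1),\qquad I(S;y_2|W_2)=o(1),\qquad I(y_1;y_2|W_1,W_2)=o(1).
\end{equation}

Draw fresh independent messages $\Omega=(W_1^0,W_2^0)$. Let $x_1^0,x_2^0$ be the corresponding quantized inputs under the same state $S$, and put
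\[
a=x_1+x_2^0+s,\qquad b=x_1^0+x_2,\qquad a^0=x_1^0+x_2^0+s,\qquad b^0=x_1^0+x_2^0 .
\]
Here $a$ is the output $y_2$ for the messages $(W_1,W_2^0)$, and $b$ is the output $y_1$ for $(W_1^0,W_2)$. The pair $(b^0,a^0)$ is $(y_1,y_2)$ for the messages $\Omega$. By \eqref{eq_tight},
\begin{equation}\label{eq_ab}
I(S;a|\Omega)=o(1),\qquad I(S;b|\Omega)=o(1),\qquad I(a^0;b^0|\Omega)=o(1).
\end{equation}
Let $F=qa+pb$. Since $a$ and $b$ are conditionally independent given $(S,\Omega)$,
\begin{equation}\label{eq_F}
I(S;F|\Omega)\le I(S;a|\Omega)+I(S;b|\Omega)=o(1).
\end{equation}

The vector $z=a-a^0=x_1-x_1^0$ is a function of $(S,\Omega,W_1)$, and $b+z=y_1$. Also, $W_1$ is independent of $(S,\Omega,b)$. By \eqref{eq_tight} and \eqref{eq_ab}, Lemma~\ref{lem_hide} applies to $(b,z)$ with conditioning on $(\Omega,W_1)$. Since $pb+qz=F-qa^0$, it gives
\[
I(S;F-qa^0|\Omega)\le I(S;pb+qz|\Omega,W_1)=o(1).
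\]
In the same way, $a+(b-b^0)=y_2$ gives $I(S;F-pb^0|\Omega)=o(1)$.

The vectors $a^0$ and $b^0$ are functions of $(S,\Omega)$. In view of \eqref{eq_F}, we may apply Lemma~\ref{lem_hide} again, to the pairs $(F,-qa^0)$ and $(F,-pb^0)$. This gives
\[
I(S;F+pq\,a^0|\Omega)=o(1),\qquad I(S;F-pq\,b^0|\Omega)=o(1).
\]
Thus both $H(F+pq\,a^0|\Omega)$ and $H(F-pq\,b^0|\Omega)$ equal $H(F|S,\Omega)+o(1)$. Now $a^0-b^0=s$, so \eqref{eq_KV} and \eqref{eq_ab} yield
\begin{align*}
H(F+pq\,s|\Omega)&\le2H(F|S,\Omega)-H(F|a^0,b^0,\Omega)+I(a^0;b^0|\Omega)+o(1)\\
&\le H(F|S,\Omega)+o(1).
\end{align*}
The left side is at least $H(s|F,\Omega)$, which is $1-o(1)$ by (F2) and \eqref{eq_F}. Given $(S,\Omega)$, the vector $F$ is a translate of $qx_1+px_2$. Hence $H(qx_1+px_2|S)\ge1-o(1)$, and \eqref{eq_d3} gives $d_3=0$. This proves (a).

\emph{The cases $\lambda=0$ and $\lambda=1$:} Any two single-antenna users joined by a nonzero cross gain satisfy $d_i+d_j\le1$~\cite{hmn}. This bound remains valid when the state is revealed to the receivers, so it applies to both $\cD$ and $\cD_0$. For $\lambda=0$, it confines both regions to the convex hull of the origin, the unit vectors and $(0,1,1)$. For $\lambda=1$, the derivation of \eqref{eq_d12} and \eqref{eq_d3} still applies and gives $d_1+d_2+d_3\le1$. At each vertex of these two polytopes the active users do not interfere with each other. Dirty paper coding~\cite{costa} and time sharing therefore achieve the polytopes.

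\emph{Irrational $\lambda$:} The pairwise bounds confine both regions to the convex hull of the origin, the unit vectors and $(\frac12,\frac12,\frac12)$. It suffices to achieve the last point with the state. Setting $S=0$ in the scheme then covers the clean channel. Below, $c,c_1,c_2$ and the implied constants in the two digit estimates depend only on $\lambda$ and $g_1,g_2,g_3$.

By Dirichlet's theorem there are coprime $p',N$, with $N$ arbitrarily large, such that $|\lambda-p'/N|<N^{-2}$. The numbers $\lambda u+v$ with $0\le u<N$ and $v\in\ZZ$ are then obtained from the points of $\frac1N\ZZ$ by moving each one by less than $1/N$. For $u,v\in\ZZ^r$ let
\[
\Phi(u,v)=\sum_{k=0}^{r-1}N^{2k+1}(\lambda u_k+v_k).
\]
We need two estimates, both obtained by working from the top digit down.
\begin{enumerate}
\item[(i)] Every real number of magnitude at most $|g_2-g_1|N^{2r}$ is within $2$ of some $\Phi(u,v)$ whose digits $u_k,v_k$ are $O(N)$. Indeed, a greedy choice of $(u_k,v_k)$ leaves a remainder of at most $2N^{2k}$.
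\item[(ii)] Among pairs $(u,v)$ with digits at most $cN$ in magnitude, at most $c_1^r$ have $\Phi(u,v)$ in a given interval of length $5$. Indeed, the digits above $k$ confine $\lambda u_k+v_k$ to an interval of length $O(1/N)$, which leaves $O(1)$ choices for $(u_k,v_k)$.
\end{enumerate}

Fix $N$, and let $r$ be the largest integer with $c_2N^{2r}\le\sqrt P$. Write $S=N^{2r}J+S'$ with $J\in\ZZ$ and $0\le S'<N^{2r}$. The entropy of $J$ stays bounded as $P\to\infty$. By (i), write $(g_2-g_1)S'=\Phi(u^*,v^*)+e$ with $|e|\le2$. For independent uniform $w_1,w_2,w_3\in\{0,\dots,N-1\}^r$, send
\[
X_1=\Phi(w_1,0)-g_1S',\qquad X_2=\Phi(0,w_2-v^*),\qquad X_3=\Phi(0,w_3)-(g_3-g_1)S'.
\]
The power constraint holds if $c_2$ is large enough. Since $\lambda\Phi(0,v)=\Phi(v,0)$, the three signals $Y_k-g_kN^{2r}J-Z_k$ are
\[
\Phi(w_1,\,w_2-v^*),\qquad\Phi(w_1+u^*,\,w_2)+e,\qquad\Phi(w_1+w_2-v^*,\,w_3).
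\]
By (ii), the triple $(Y_k,J,\lfloor Z_k\rfloor)$ leaves at most $c_1^r$ possibilities for $w_k$. Thus $I(w_k;Y_k)\ge r\log(N/c_1)-O(1)$ as $P\to\infty$. Each user obtains $\log(N/c_1)/(2\log N)$ DoF, which tends to $\frac12$ as $N\to\infty$.
\end{proof}

\begin{Remark}
For an integer $\lambda\ge2$, take $U/\lambda$ and $V$ uniform on $\{0,\dots,\lambda-1\}$. This gives $1-\kappa\ge\frac12-\frac1{2\log\lambda}$. So for large $\lambda$, if users 1 and 2 keep their full sum DoF, the state takes user 3 from nearly $\frac12$ DoF to zero. The proof does not give an explicit value for $D_0-D$, which may be small.
\end{Remark}

\begin{Remark}
Three users are necessary. For two single-antenna users with nonzero direct gains, the DoF region is a square if both cross gains vanish and a triangle otherwise. Dirty paper coding achieves every vertex.
\end{Remark}

\subsection{Cellular Networks with an Unbounded Loss Factor}
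Fix $t\ge2$, a multiple $Q>t$ of $t$, and $m\ge2$. The network has $mt$ cells $(i,j)$, arranged in $m$ rows and $t$ columns. Cell $(i,j)$ has $t$ users with inputs $X_{ijk}$, $k\in[t]$. Put
\[
N_{ij}=\sum_{k=1}^tX_{ijk},\qquad M_{ij}=\sum_{k=1}^tQ^{k-1}X_{ijk},\qquad T_i=\sum_{j=1}^tN_{ij}.
\]
The base station of cell $(i,j)$ has $m$ antennas. On antenna $l$ it receives
\begin{equation}\label{eq_cell}
Y_{ijl}=\begin{cases}
M_{ij}+\sum_{l'\ne i}N_{l'j}+S_{iji}+Z_{iji},&l=i,\\[2pt]
T_l+S_{ijl}+Z_{ijl},&l\ne i .
\end{cases}
\end{equation}
The states $S_{ijl}\sim\mathcal N(0,P)$ are independent, and every user knows all of them. The base station decodes the $t$ messages of its own cell. This is an IC with $K=mt^2$ users in which the $t$ receivers of a cell are co-located.

\begin{Theorem}\label{thm_cell}
For all such $t$ and $Q$ and every $\epsilon>0$, there is an $m$ for which the network \eqref{eq_cell} satisfies
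\[
D_0\ge mt\left(1-\frac{\log t}{\log Q}\right)\qquad\text{and}\qquad m\le D\le(1+\epsilon)m .
\]
In particular, $Q=t^2$ gives $D/D_0\le2(1+\epsilon)/t$, which can be made arbitrarily small.
\end{Theorem}

Without states, a base station can extract the interference $N_{lj}$ from $T_l$ by a nonlinear operation. The converse shows that the users have too few dimensions to make this possible at all base stations once states are added. As a result, decoding survives when a small random set of interferers is replaced by sums of many copies of themselves. Such sums behave like subspaces, and a dimension count then applies.

\begin{proof}
\emph{Achievability without states:} Let $\tau=\log P$, and let $\nu$ be the largest integer with $\tau Q^{t\nu}\le\sqrt P/2$. User $(i,j,k)$ chooses independent uniform digits $w_{ijk,r}\in\{0,\dots,Q/t-1\}$ and sends
\[
X_{ijk}=\tau\sum_{r=0}^{\nu-1}w_{ijk,r}\,Q^{j-1+tr}.
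\]
Rounding removes the noise with probability tending to one. The base-$Q$ digit of $T_l/\tau$ in position $j-1+tr$ is $\sum_kw_{ljk,r}$, since this sum is less than $Q$. Base station $(i,j)$ therefore recovers $N_{lj}$ for every $l\neq i$, and subtracts these to obtain $M_{ij}$. In $M_{ij}/\tau$, the digits $w_{ijk,r}$ occupy the distinct positions $j+k-2+tr$. Each user thus achieves rate $(1-o(1))\nu\log(Q/t)$, which is $\frac1t(1-\log t/\log Q)$ DoF.

\emph{Achievability with states:} Let only the users $(i,1,1)$ transmit. Base station $(i,1)$ subtracts all its other antennas from antenna $i$. What remains is $X_{i11}$, a known Gaussian state, and noise of variance $m$. Dirty paper coding gives $D\ge m$.

\emph{Converse, setup:} Let $S$ denote all the states. From now on, replace every input and state in \eqref{eq_cell} by its floor and delete the noise. We write $x_{ijk}$ and $s$ for the quantized inputs and states, and keep the symbols $N_{ij},M_{ij},T_i$ for their integer versions. The encoders still depend on the unquantized $S$. Let $y_{ij}$ be the resulting output of base station $(i,j)$. Let $W_{ij}$ collect the messages of the cell, and let $d_{ij}$ be its sum DoF. By (F3), $H(W_{ij}|y_{ij})=o(1)$.

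Fix positive integers $b,R,\Gamma$ and put $\Lambda=2^R\Gamma$. Assume that $b$ divides $m-1$. For each row $l$, form $\Lambda$ \emph{samples} of its $t^2$ quantized inputs. Sample $1$ consists of the actual inputs. The other samples use fresh independent messages and the same $S$. We mark sample $r$ by a superscript $(r)$. Let $\bx_B$ denote all samples of the rows in a set $B$, and let $\bx=\bx_{[m]}$. By (F1), $H(\bx)\le m\Lambda t^2+o(1)$.

\emph{Step 1: the total influence of the inputs is limited.} Let $\beta_{ij}=I(\bx;y_{ij}|W_{ij})$, and let $\mathbf W$ denote all the actual messages. By (F1), $H(y_{ij})\le m+o(1)$. The outputs and $\bx$ together determine $s$, so (F2) gives
\[
\sum_{i,j}H(y_{ij}|W_{ij},\bx)\ge H(s|\mathbf W,\bx)\ge H(s)-H(\bx)\ge m^2t-m\Lambda t^2-o(1).
\]
Hence
\begin{equation}\label{eq_budget}
\sum_{i,j}\beta_{ij}\le m\Lambda t^2+o(1).
\end{equation}

\emph{Step 2: replicating a few interfering rows.} Fix a cell $(i,j)$, and abbreviate $W=W_{ij}$ and $y=y_{ij}$. Fix $L\in\{1,2,4,\dots,2^{R-1}\}$, and define
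\[
\Delta_{lj}=\sum_{r=1}^LN_{lj}^{(r)},\qquad\Delta_l=\sum_{j'=1}^t\Delta_{lj'}.
\]
For a set $B$ of rows, let $J_B=\sum_{l\in B}\Delta_{lj}$ and $\Theta_B=(\Delta_l)_{l\in B}$.

Partition the rows other than $i$ into $(m-1)/b$ ordered groups of size $b$. Consider one group $B$. Let $E$ collect the samples of all earlier groups, and put $\iota=I(\bx_B;y|W,E)$. By the chain rule, the values of $\iota$ over the groups add up to at most $\beta_{ij}$.

Let $V_r$ be the contribution of sample $r$ of the rows in $B$ to the output of cell $(i,j)$. It equals $\sum_{l\in B}N^{(r)}_{lj}$ on antenna $i$, equals $T_l^{(r)}$ on each antenna $l\in B$, and is zero elsewhere. Write $y=A+V_1$. Permuting $V_1,\dots,V_\Lambda$ does not change their joint law with $(A,W,E)$. Also, $W$ is independent of $(S,E,V_1,\dots,V_\Lambda)$.

We condition on further samples to make $V_1,\dots,V_L$ close to independent, a device familiar from~\cite{rt}. The function
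\[
\psi(u)=H(V_1|E,V_2,\dots,V_{u+1})
\]
is nonnegative and nonincreasing, and $\psi(0)\le b+1+o(1)$. So there is a $u\in\{0,L,\dots,(\Gamma-1)L\}$ with
\begin{equation}\label{eq_psi}
\psi(u)-\psi(u+L-1)\le\frac{b+1}\Gamma+o(1).
\end{equation}
Put $C=(E,V_{L+1},\dots,V_{L+u})$, $\bar V=(V_1,\dots,V_L)$ and $y^*=A+V_1+\dots+V_L$. The pair $(y^*,\bar V)$ determines $y$, and $W$ is independent of $(\bar V,C)$. Therefore
\begin{equation}\label{eq_split}
d_{ij}\le I(W;y^*,\bar V|C)+o(1)\le I(W;y^*|C)+I(\bar V;y^*|W,C)+o(1).
\end{equation}

Let $V_{<r}$, $V_{>r}$ and $V_{\ne r}$ denote the indicated parts of $\bar V$. The chain rule gives
\[
I(\bar V;y^*|W,C)\le\sum_{r=1}^L\Big[I(V_r;V_{>r}|C,V_{<r})+I(V_r;A+V_r|W,C,V_{\ne r})\Big].
\]
By symmetry, the first term in the bracket equals $\psi(u+r-1)-\psi(u+L-1)$, which \eqref{eq_psi} bounds. The second equals $I(V_1;y|W,E,V_2,\dots,V_{L+u})$, which is at most $\iota$.

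To bound $I(W;y^*|C)$, condition also on $S$ and on the messages of all rows outside $B\cup\{i\}$. This cannot decrease the mutual information, because $W$ is independent of all the conditioning variables. The output $y^*$ is then equivalent to $(M_{ij}+J_B,\Theta_B)$. Given $S$, this pair and $W$ are independent of the other conditioning variables. So \eqref{eq_split} becomes
\begin{equation}\label{eq_rep}
d_{ij}\le H(M_{ij}+J_B|\Theta_B,S)-H(J_B|\Theta_B,S)+2^R\Big(\frac{b+1}\Gamma+\iota\Big)+o(1).
\end{equation}

\emph{Step 3: counting dimensions.} In this step all entropies are conditioned on $S$, so different users and different samples are exactly independent. The entropies in \eqref{eq_rep} do not involve $\Delta_{ij}$. We may therefore take $M_{ij}$ and its summands $x_{ijk}$ from a new sample, independent of all the $\Delta$'s. By \eqref{eq_KV},
\begin{align}
H(M_{ij}+J_B|\Theta_B)&\le H(\Delta_{ij}+M_{ij}+J_B|\Theta_B)\nonumber\\
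&\le H(\Delta_{ij}+J_B|\Theta_B)+\sum_{k=1}^t\big[H(\Delta_{ij}+Q^{k-1}x_{ijk})-H(\Delta_{ij})\big].\label{eq_absorb}
\end{align}
Let $\sigma_{ij}(L)=H(\Delta_{ij}+\Delta'_{ij})-H(\Delta_{ij})$, where $\Delta'_{ij}$ is an independent copy. A copy of $x_{ijk}$ is an independent summand of $\Delta'_{ij}$, so $H(\Delta_{ij}+x_{ijk})-H(\Delta_{ij})\le\sigma_{ij}(L)$. By Lemma~\ref{lem_dilate}, the sum in \eqref{eq_absorb} is at most
\[
\sum_{k=1}^t(5+4Q^{k-1})\sigma_{ij}(L)+o(1)\le9Q^t\sigma_{ij}(L)+o(1).
\]

Define $f_j(B)=H(J_B|\Theta_B)$. Then
\begin{align*}
H(\Delta_{ij}+J_B|\Theta_B)-H(J_B|\Theta_B)&=I(\Delta_{ij};\Delta_{ij}+J_B|\Theta_B)\\
&\le I(\Delta_{ij};\Delta_i)+I(\Delta_{ij};\Delta_{ij}+J_B|\Theta_B,\Delta_i)\\
&=I(\Delta_{ij};\Delta_i)+f_j(B\cup\{i\})-f_j(B).
\end{align*}
Substituting in \eqref{eq_rep} gives
\begin{equation}\label{eq_cellbound}
d_{ij}\le I(\Delta_{ij};\Delta_i)+\big[f_j(B\cup\{i\})-f_j(B)\big]+9Q^t\sigma_{ij}(L)+2^R\Big(\frac{b+1}\Gamma+\iota\Big)+o(1).
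\end{equation}

\emph{Step 4: averaging.} Choose $L$, the ordered partition and the group $B$ uniformly at random, and sum \eqref{eq_cellbound} over the cells. We bound the terms in turn, keeping the convention of Step 3.
\begin{itemize}
\item The $\Delta_{ij}$ in a row are independent, so $\sum_jI(\Delta_{ij};\Delta_i)\le H(\Delta_i)\le1+o(1)$. The first term contributes at most $m+o(1)$.
\item The increment $f_j(B\cup\{i\})-f_j(B)$ equals $I(\Delta_{ij};\Delta_{ij}+J_B|\Theta_B,\Delta_i)$. By data processing, it does not increase when an independent row is added to $B$. Let $\bar f_j(v)$ be the average of $f_j$ over sets of size $v$. Then $\bar f_j$ has nonincreasing increments, with $\bar f_j(0)=0$ and $\bar f_j(b+1)\le1+o(1)$. The average of the second term over $i$ and $B$ is $\bar f_j(b+1)-\bar f_j(b)\le1/(b+1)+o(1)$.
\item The terms $\sigma_{ij}(L)$ telescope over $L=1,2,4,\dots,2^{R-1}$. By (F1), their average is at most $1/R+o(1)$.
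\item The average of $\iota$ is at most $b\beta_{ij}/(m-1)$, and \eqref{eq_budget} bounds the sum of the $\beta_{ij}$.
\end{itemize}
Letting $P\to\infty$, we obtain
\[
\frac Dm\le1+t\left[\frac1{b+1}+\frac{9Q^t}R+\frac{2^R(b+1)}\Gamma+\frac{4^R\,\Gamma\,t\,b}{m-1}\right].
\]
Choose $b$ and $R$ large, then $\Gamma$, and finally $m\equiv1\pmod b$. Each of the four terms in the bracket can thus be made at most $\epsilon/(4t)$.
\end{proof}

\begin{Remark}\label{rem_rank}
Rank deficiency cannot be avoided. Suppose that the matrix $\mathsf H$ obtained by stacking the $\mathsf H_k$ has a right inverse $\mathsf H^{\dagger}$, and let $\mathsf G$ stack the $\mathsf G_k$. Write $S=\delta\sqrt P\,J+S'$, where $J$ is an integer vector, the entries of $S'$ lie in $[0,\delta\sqrt P)$, and $\delta$ is a small constant. Take a code for the clean channel, halve its amplitude, and add $-\mathsf H^{\dagger}\mathsf GS'$. The power constraint still holds. Since $J$ has bounded entropy, each mutual information falls by at most a constant per channel use. Hence no DoF are lost. The constant depends on $\mathsf H$ and $\mathsf G$.
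\end{Remark}

\section{Conclusion}\label{sec_concl}
An additive state known to all transmitters can reduce the DoF of a rank-deficient Gaussian interference channel. This already happens for three single-antenna users and one scalar state. In large networks with many receive antennas and independent states, the states can remove all but an arbitrarily small fraction of the sum DoF. Consequently, no coding scheme can bring the capacity of every interference channel with state information within a constant gap, or even within a universal constant factor, of its state-free capacity. We have not determined the exact value of $D$ in Theorem~\ref{thm_three}(a), or whether the loss factor can be unbounded when every receiver has one antenna.

\end{document}
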